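\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\smallskip}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{One Causal Filter for All Invariant Uncertainty Classes, and the Sharp Price of Its Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nominal Bayes estimator and noncausal Wiener filter are minimax over every ball of the Tau divergence family, so they can be used without knowing the divergence or the tolerance. This paper determines what remains of this property when the estimator must be causal. The nominal causal Wiener filter and all risk-sensitive filters can lose an unbounded factor. Nevertheless, we construct from the nominal model alone a causal linear filter whose worst-case mean square error is at most $25$ times the linear minimax value. The bound holds simultaneously for all Tau divergences, all tolerances, and all other uncertainty classes which are invariant under rearrangement of the normalized spectrum. If the nominal error must stay within a factor $1+\eps$ of its optimum, the best possible factor is $(\pi^{-1}\log(1/\eps)+O(1))^2$. The same results hold over a finite horizon, for time-varying models and non-Gaussian perturbations. There, nonlinear estimators do exponentially better: their best factor is asymptotic to $(\pi^{-1}\log\log(1/\eps))^2$. No constant depends on the dimension, the model order or the horizon.

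Keywords: Robust filtering, causal Wiener filter, minimax problem, Tau divergence family, majorization.
\end{abstract}

\section{Introduction}

Suppose that a signal has to be estimated from noisy observations, and that only a nominal description of their statistics is available. In the minimax approach the designer specifies a neighborhood of the nominal model and minimizes the largest mean square error over it \cite{KP}. The shape and the size of this neighborhood are usually hard to justify. For offline estimation they may not matter. Levy and Nikoukhah \cite{LN04} proved that the nominal {\em Bayes} estimator and the nominal noncausal {\em Wiener} filter are minimax over every {\em Kullback-Leibler} ball. Zorzi \cite{Z} proved the same for every ball of the $\tau$ divergence family, $\tau\in[0,1]$. Thus one estimator serves every $\tau$ and every tolerance $c$, and it loses nothing at the nominal model.

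Real-time estimation is different. The causal minimax filter for a {\em Kullback-Leibler} ball is a risk-sensitive filter whose parameter depends on $c$ \cite{LN04}. For a {\em Wasserstein} ball it depends on the radius and is not rational \cite{KHMH}. The recursive filters of \cite{LN13,Z2}, which constrain each model increment, also depend on the divergence and on the tolerance. The $H_\infty$ norm of the {\em Kalman} filter has an absolute bound when the signal is the noise-free output \cite{HK}, and the optimal compromise between the $H_2$ and $H_\infty$ norms has been characterized for a given plant \cite{MKHH}. These results do not say whether one causal filter can serve all uncertainty classes, or at what nominal cost.

In this paper we answer both questions. We first show that neither the nominal causal {\em Wiener} filter nor any tuning of the risk-sensitive filter can do so. We then construct a causal linear filter which is within a factor $25$ of the best causal linear filter for every {\em invariant} uncertainty class. These classes include all the balls of \cite{Z}. Our main result concerns filters whose nominal error is at most $1+\eps$ times the optimal one. The best factor that such linear filters can guarantee is
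\[
\Big(\frac1\pi\log\frac1\eps+O(1)\Big)^2 ,
\]
where the $O(1)$ term lies between $-1$ and $13$. Over a finite horizon, nonlinear estimators replace $\log(1/\eps)$ by $\log\log(1/\eps)$, and the constant $1/\pi$ is again sharp. This happens although nonlinear estimators are of no help for any single $\tau$ divergence ball.

The closest earlier results belong to operator theory. Kaftal, Larson and Weiss \cite{KLW}, see also \cite{FF}, solved the {\em Nehari} problem almost optimally in the $H_2$ and $H_\infty$ norms at once. In our normalization, they obtain the factor $1+1/\eps$ for the $H_\infty$ criterion at nominal loss $\eps$. Pisier \cite{P} extended simultaneous approximation to other pairs of norms and linked it to interpolation of Hardy spaces. Combined with $K$-divisibility \cite{BK}, that theory offers another route to some absolute constant in place of $25$. It does not give the sharp dependence on $\eps$. Our proofs are direct. They use a matrix version of the analytic cut-off functions of Bourgain and Kislyakov \cite{B,K}, the selection of levels from \cite{BK}, and a matrix version of the exponential estimate for conjugate functions \cite{SW}. The last is proved by a determinant argument in the tradition of \cite{GK}; related sharp norm inequalities appear in \cite{Long}. The nonlinear estimator borrows the limited translation idea of \cite{EM}.

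Section \ref{sec:classes} introduces the invariant classes. Section \ref{sec:stat} treats stationary processes and Section \ref{sec:fin} treats a finite horizon. Section \ref{sec:ex} presents the models behind the lower bounds, and Section \ref{sec:concl} concludes. The proofs are collected in the Appendix.

We use the following notation. The singular values of a matrix $M$ are $\sigma_1(M)\geq\sigma_2(M)\geq\dots$, and $\|M\|=\sigma_1(M)$. A star denotes the conjugate transpose, and $M_+$ is the positive part of a Hermitian matrix. The symbol $\int$ without limits denotes the average over the unit circle. A matrix function $F(\vartheta)=\sum_kF_ke^{-jk\vartheta}$ is {\em real} if all $F_k$ are real, and {\em causal} if $F_k=0$ for $k<0$. We write $[F]_-$ for the sum over $k<0$. Moreover,
\[
\|F\|_1=\int\sum_i\sigma_i(F),\qquad \|F\|_2^2=\int\tr FF^*,\qquad \|F\|_\infty=\mathop{\rm ess\,sup}_\vartheta\|F(\vartheta)\| .
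\]

\section{$\tau$ Divergence and Invariant Uncertainty Classes}\label{sec:classes}

Let $z(t)=[x(t)^T\ y(t)^T]^T$, where the signal $x$ has dimension $n$, the observation $y$ has dimension $p$, and $q=n+p$. Under the nominal model $f$, the process $z$ is stationary Gaussian with zero mean and spectral density $\Sigma_z$. We assume that $\Sigma_z$ is positive definite on the unit circle and has absolutely summable {\em Fourier} coefficients. Let $\Sigma_z=\Gamma_z\Gamma_z^*$ with $\Gamma_z$ square, real and continuous.

Under the actual model $\tilde f$, the process is stationary Gaussian with zero mean and an integrable spectral density $\tilde\Sigma_z\geq0$. Its normalized spectrum is $W=\Gamma_z^{-1}\tilde\Sigma_z\Gamma_z^{-*}$. The $\tau$ divergence of \cite{Z} is
\[
\Sc_\tau(\tilde f\|f)=\int\tr\phi_\tau(W),\qquad \phi_\tau(1)=\phi_\tau'(1)=0,\quad \phi_\tau''(w)=w^{\tau-2}.
\]
For $\tau\in[0,1]$ and $c>0$ we set $\Bc_{\tau,c}=\{\tilde f:\Sc_\tau(\tilde f\|f)\leq c\}$.

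These balls restrict the size of the eigenvalues of $W$. They do not restrict the frequencies or the directions at which the eigenvalues occur. To express this, define the decreasing rearrangement of the singular values of a matrix function $F$ by
\[
\mu_r(F)=\inf\Big\{\lambda\geq0:\int\#\{i:\sigma_i(F)>\lambda\}\leq r\Big\},\qquad r>0 .
\]

\begin{definition}
A nonempty set $\Bc$ of actual models is an {\em invariant class} if the membership of $\tilde f$ in $\Bc$ depends only on the function $r\mapsto\mu_r(W)$.
\end{definition}

The definition does not depend on the choice of $\Gamma_z$. It covers the balls of any divergence of the form $\int\tr\phi(W)$, the band models $a\Sigma_z\leq\tilde\Sigma_z\leq b\Sigma_z$, and the contamination models $W\geq(1-a)I$, $\int\tr W=q$. Convexity is not required.

Let $\Gc$ be the set of real causal filters $\Lambda$ with absolutely summable impulse response. The mean square error of $\Lambda\in\Gc$ is
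\[
J(\tilde f,\Lambda)=\int\tr E_\Lambda WE_\Lambda^*,\qquad E_\Lambda=[\,I_n\ \ -\Lambda\,]\,\Gamma_z .
\]
The worst-case error and the minimax value are
\[
R_\Bc(\Lambda)=\sup_{\tilde f\in\Bc}J(\tilde f,\Lambda),\qquad R_\Bc^\circ=\inf_{\Lambda\in\Gc}R_\Bc(\Lambda).
\]
For $\Bc=\Bc_{\tau,c}$ we write $R_{\tau,c}$ and $R^\circ_{\tau,c}$. All invariant classes are controlled by the {\em Ky Fan} type norms
\[
\|F\|_{(s)}=\Big(\int_0^s\mu_r(F)^2\,dr\Big)^{1/2},\qquad s>0 .
\]

\begin{proposition}\label{prop:maj}
If $\|E_\Lambda\|_{(s)}^2\leq\rho\|E_{\Lambda'}\|_{(s)}^2$ for all $s>0$, then $R_\Bc(\Lambda)\leq\rho R_\Bc(\Lambda')$ for every invariant class $\Bc$.
\end{proposition}

\begin{remark}\label{rem:mean}
For $\tau<1$ the balls in \cite{Z} also allow a mean $\Gamma_z(0)m$, at the cost $\|m\|^2/(1-\tau)$. This does not change $R_{\tau,c}(\Lambda)$. Indeed, remove the mean and add $p_kmm^T$ to $W$, where $p_k\geq0$ is an even approximate identity. The divergence does not increase, because $\phi_\tau'\leq1/(1-\tau)$. The error converges to the original one, because $E_\Lambda$ is continuous. For $\tau=1$ the mean is not perturbed.
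\end{remark}

\section{Causal Robust Filtering}\label{sec:stat}

Let $\Lambda_0\in\Gc$ be the nominal causal {\em Wiener} filter and let $J_0=J(f,\Lambda_0)$. In view of \cite{Z}, the first candidate for a filter which serves all classes is $\Lambda_0$. The second is a {\em risk-sensitive filter}, that is, a minimizer of the entropy \cite{MG}
\[
\Hc(\Lambda,\lambda)=-\lambda\int\log\det\big(I_n-\lambda^{-1}E_\Lambda E_\Lambda^*\big)
\]
for some $\lambda>0$ at which the minimum is finite. Here $\Hc=\infty$ if $\|E_\Lambda\|_\infty^2>\lambda$. Both candidates fail.

\begin{proposition}\label{prop:fail}
Fix $c>0$ and $\rho>1$.
\begin{itemize}
\item[(i)] For every $\tau\in[0,1]$ there is a moving average nominal model with $n=p=1$ such that $R_{\tau,c}(\Lambda_0)>\rho R^\circ_{\tau,c}$.
\item[(ii)] There is a moving average nominal model with $n=2$, $p=1$ such that every risk-sensitive filter $\Lambda$, whatever its parameter, has $R_{1,c}(\Lambda)>\rho R^\circ_{1,c}$.
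\end{itemize}
\end{proposition}

A suitable filter exists nevertheless.

\begin{theorem}\label{th:univ}
For every nominal model there is a filter $\Lambda^\circ\in\Gc$ such that
\[
R_\Bc(\Lambda^\circ)\leq25\,R_\Bc^\circ\qquad\mbox{for every invariant class }\Bc .
\]
If $\Sigma_z$ is rational, $\Lambda^\circ$ can be chosen rational.
\end{theorem}

In particular, we may take for $\Bc$ the smallest invariant class which contains the actual model. The filter $\Lambda^\circ$ then competes with a designer who is told the whole eigenvalue distribution of $W$. The factor cannot be $1$, because the invariant class $\{f\}$ would force $\Lambda^\circ=\Lambda_0$.

The nominal model is often nearly correct, and then only a small nominal loss is acceptable. Our main result gives the robustness that such a loss can buy.

\begin{theorem}\label{th:main}
For every nominal model and every $\eps\in(0,1]$ there is a filter $\Lambda_\eps\in\Gc$, rational if $\Sigma_z$ is rational, such that $J(f,\Lambda_\eps)\leq(1+\eps)J_0$ and
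\begin{equation}\label{eq:upper}
R_\Bc(\Lambda_\eps)\leq\Big(\frac1\pi\log\frac1\eps+13\Big)^2R_\Bc^\circ\qquad\mbox{for every invariant class }\Bc .
\end{equation}
Conversely, for every $\eps\in(0,e^{-\pi})$ there is a moving average nominal model with $n=p=1$ and the following property. If $\Lambda\in\Gc$ and $J(f,\Lambda)\leq(1+\eps)J_0$, then, for every $\tau\in[0,1]$ and all sufficiently large $c$,
\begin{equation}\label{eq:lower}
R_{\tau,c}(\Lambda)\geq\Big(\frac1\pi\log\frac1\eps-1\Big)^2R^\circ_{\tau,c}.
\end{equation}
\end{theorem}

The lower bound uses scalar signals and one known divergence. The upper bound covers all dimensions and all invariant classes. Hence ignorance of the shape of the neighborhood costs no more than ignorance of its size, apart from an additive constant inside the square.

Both filters are built by one operation. Given causal filters $\Lambda'$ and $\Lambda''$ and a level $\lambda$, let $Z$ be the causal positive real function with
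\[
Z+Z^*=\big(\lambda^{-2}E_{\Lambda'}E_{\Lambda'}^*-I\big)_+ ,
\]
and form the complementary filter
\begin{equation}\label{eq:blend}
(I+Z)^{-1}\Lambda'+(I+Z)^{-1}Z\Lambda'' .
\end{equation}
The first branch contributes an error whose gain never exceeds $\lambda$. The weight of the second branch is small in mean square if $E_{\Lambda'}$ has little energy above that level. The filter $\Lambda^\circ$ comes from a finite cascade of such operations at geometrically separated levels. The filter $\Lambda_\eps$ comes from one more operation, which combines $\Lambda_0$ with this cascade.

\begin{remark}
The upper bounds extend to output feedback LQG control with an uncertain disturbance spectrum, with each factor increased by one. Under the usual rank conditions on the unit circle, the {\em Youla} parametrization and inner-outer factorizations \cite{ZDG} reduce the closed loop, up to unitary factors, to two block rows. The first is $F=[\,U-Q\ \ \Gamma\,]$ with $Q$ causal and free, and Proposition \ref{prop:core} applies to it. The second, $M$, is fixed. The squared $(s)$-norm of the closed loop lies between the maximum and the sum of $\|F\|_{(s)}^2$ and $\|M\|_{(s)}^2$, which gives the claim.
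\end{remark}

\section{Robust Estimation over a Finite Horizon}\label{sec:fin}

Let now $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$ be random vectors partitioned according to time. Under $f$, the joint vector $z$ is Gaussian with zero mean and an arbitrary covariance $K_z=L_zL_z^T>0$. An estimator $g$ is causal if its block $g_t$ depends only on $y_1,\dots,y_t$. Its error is $J(\tilde f,g)=\Es_{\tilde f}\|x-g(y)\|^2$, and $J_0$ is the least nominal error of a causal estimator.

In this section an {\em invariant class} is a set of laws with finite second moments which contains $f$ and is closed under orthogonal transformations of $\xi=L_z^{-1}z$. The laws need not be Gaussian. Examples are the {\em Kullback-Leibler} balls among all densities and the {\em Wasserstein} balls for $\xi$. The static balls $\Bc_{\tau,c}$ of \cite{Z} are also invariant. They consist of the laws $\xi\sim\mathcal N(m,W)$ with
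\[
\|m\|^2/(1-\tau)+\tr\phi_\tau(W)\leq c,
\]
where $m=0$ if $\tau=1$. We define $R_\Bc(g)$ as before, and $R_\Bc^\circ$ is its infimum over the causal linear estimators.

\begin{theorem}\label{th:fin}
The bounds in Theorems \ref{th:univ} and \ref{th:main} hold for causal linear estimators over a finite horizon, with the same constants. The upper bounds hold for every $N$, and the lower bound holds for a model with $N=\lceil1/\eps\rceil$. Moreover, $R^\circ_{\tau,c}$ equals the infimum of $R_{\tau,c}(g)$ over all causal estimators.
\end{theorem}

Thus nonlinear estimators bring no advantage when the ball is known. They bring an exponential one when it is not.

\begin{theorem}\label{th:nl}
For every nominal model and every $\eps\in(0,1]$ there is a causal estimator $g_\eps$ such that $J(f,g_\eps)\leq(1+\eps)J_0$ and
\[
R_\Bc(g_\eps)\leq\Big(\frac1\pi\log\log\frac3\eps+15\Big)^2R^\circ_\Bc\qquad\mbox{for every invariant class }\Bc .
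\]
Conversely, fix $\tau\in[0,1)$. For each small $\eps$ there are a horizon, a nominal model and a tolerance $c$ such that every causal estimator $g$ with $J(f,g)\leq(1+\eps)J_0$ satisfies
\[
R_{\tau,c}(g)\geq(1-o(1))\Big(\frac1\pi\log\log\frac1\eps\Big)^2R^\circ_{\tau,c},\qquad\eps\to0 .
\]
\end{theorem}

The estimator $g_\eps$ runs the nominal filter and a linear filter from Theorem \ref{th:fin} in parallel. It reports the first until their accumulated squared difference exceeds $J_0$, and the second from then on.

\begin{remark}
A finite horizon is the appropriate setting for Theorem \ref{th:nl}. From an infinite past, a nonlinear estimator can recover the spectrum of a stationary Gaussian $y$ exactly, and so it can switch with no false alarms. The bound (\ref{eq:lower}) is a statement about linear filters.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Stationary Filtering}\label{sec:ex1}

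Let $y$ and $v$ be independent scalar white noises with unit variance, let $\sigma>0$, and set
\[
x(t)=\sum_{k=1}^Nu_k\,y(t+k)+\sigma v(t),\qquad u_k=\frac{1-k/N}{\pi k}.
\]
With $U=\sum_ku_ke^{jk\vartheta}$, we may take $E_\Lambda=[\,U-\Lambda\ \ \sigma\,]$. Hence
\[
\Lambda_0=0,\qquad J_0\leq\tfrac16+\sigma^2,\qquad J(f,\Lambda)=J_0+\|\Lambda\|_2^2 .
\]
The error of $\Lambda_0$ has a logarithmic peak at frequency zero. Indeed, if $\mathcal F_N=\sum_{|k|<N}(1-|k|/N)e^{jk\vartheta}$ is the {\em Fej\'er} kernel, then
\begin{equation}\label{eq:peak}
U(0)\geq\int U\mathcal F_N=\frac1\pi\Big(\sum_{k=1}^N\frac1k-2+\frac{N+1}{2N}\Big)\geq\frac{\log N-1}{\pi}.
\end{equation}
The past observations are useless under the nominal model, but they can cancel this peak. The filter $U^*$ is causal, and $U-U^*$ is a {\em Fej\'er} mean of the function $j(1-\vartheta/\pi)$ on $(0,2\pi)$. Therefore
\begin{equation}\label{eq:flat}
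\|E_{U^*}\|_\infty^2\leq1+\sigma^2 .
\end{equation}
The peak has width of order $1/N$. When $N$ is about $1/\eps$, a nominal loss $\eps$ lowers it only by a constant.

\subsection{Finite Horizon}\label{sec:ex2}

Let $y$ and $v$ be independent standard Gaussian vectors of dimension $N$. Set $x=Gy+\sigma v$, where $G_{kl}=1/(\pi(l-k))$ for $l>k$ and $G_{kl}=0$ otherwise. The nominal causal estimate is again zero, and $J_0\leq N(\frac16+\sigma^2)$. With ${\bf 1}=(1,\dots,1)^T$, a direct computation and {\em Hilbert}'s inequality give
\begin{equation}\label{eq:hilbert}
\frac{{\bf 1}^TG{\bf 1}}{N}=\sum_{k=1}^Nu_k\geq\frac{\log N-1}{\pi},\qquad\|G-G^T\|\leq1 .
\end{equation}
The causal estimator $G^Ty$ plays the role of $U^*$.

\section{Conclusions}\label{sec:concl}

Offline estimators are exactly minimax over the whole $\tau$ divergence family at no nominal cost. We have shown that a causal filter can keep this property up to an absolute factor, over all invariant classes at once. When the nominal loss is limited to $\eps$, the optimal factor grows as $\pi^{-2}\log^2(1/\eps)$ for linear filters. Over a finite horizon it grows as $\pi^{-2}(\log\log(1/\eps))^2$ for arbitrary causal estimators. We have not optimized the constants $25$, $13$ and $15$. The best constant in Theorem \ref{th:univ} and the least order of a filter with this property remain open.

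\section*{Appendix}
\appendix

\section{Proof of Proposition \ref{prop:maj}}

We use three facts on rearrangements from \cite[Chapter 2]{BS}: the {\em Hardy-Littlewood} inequality, {\em Ryff}'s theorem and {\em Hardy}'s lemma. The first, together with {\em von Neumann}'s trace inequality, gives
\begin{equation}\label{eq:HL}
J(\tilde f,\Lambda)\leq\int_0^q\mu_r(W)\,\mu_r(E_\Lambda)^2\,dr .
\end{equation}
Diagonalize $E_\Lambda^*E_\Lambda$ measurably on $[0,\pi]$. Regard its eigenvalues as a function on the nonatomic space $[0,\pi]\times\{1,\dots,q\}$, of total mass $q$. By {\em Ryff}'s theorem this function equals $\mu_{r(\vartheta,i)}(E_\Lambda)^2$ for some measure preserving map $r(\vartheta,i)$ into $(0,q)$.

Let $W'$ have the same eigenvectors as $E_\Lambda^*E_\Lambda$ and the eigenvalues $\mu_{r(\vartheta,i)}(W)$. Extend it to negative frequencies by conjugation. Then $W'$ has the same rearrangement as $W$, and it attains equality in (\ref{eq:HL}). Hence $R_\Bc(\Lambda)$ is the supremum over $\Bc$ of the right side of (\ref{eq:HL}). Since $\mu_r(W)$ is nonnegative and nonincreasing, {\em Hardy}'s lemma completes the proof. \qed

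\section{Three Lemmas}

For $F\in L^2$ and $\lambda\geq0$ define
\[
\delta(F,\lambda)^2=\int\sum_i(\sigma_i(F)^2-\lambda^2)_+,\qquad d(F,\lambda)^2=\int\sum_i(\sigma_i(F)-\lambda)_+^2 .
\]
Then $d\leq\delta$. The number $d(F,\lambda)$ is the least value of $\|B\|_2$ over all decompositions $F=A+B$ with $\|A\|_\infty\leq\lambda$; it is attained by truncating the singular values. We also have the standard formulas
\begin{equation}\label{eq:kyfan}
\|F\|_{(s)}^2=\min_{\lambda\geq0}\big(s\lambda^2+\delta(F,\lambda)^2\big)=\sup_{0\leq P\leq I,\ \int\tr P\leq s}\int\tr F^*PF .
\end{equation}
In particular $\|\cdot\|_{(s)}$ is a norm. It does not increase when $F$ is multiplied by a contraction, and
\begin{equation}\label{eq:split}
\|F\|_{(s)}\leq\sqrt s\,\lambda+d(F,\lambda).
\end{equation}

Let $Y=\sum_kY_ke^{-jk\vartheta}\geq0$ be integrable. Put $Z_Y(\zeta)=Y_0+2\sum_{k\geq1}Y_k\zeta^k$ for $|\zeta|<1$. Its Hermitian part is the {\em Poisson} integral of $Y$. It has boundary values at $\zeta=e^{-j\vartheta}$ almost everywhere, and these satisfy $Z_Y+Z_Y^*=2Y$. If $Y\in L^2$, then $\|Z_Y\|_2^2\leq2\|Y\|_2^2$ by {\em Parseval}'s identity.

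\begin{lemma}\label{lem:pr}
The functions $\Phi=(I+Z_Y)^{-1}$ and $\Psi=I-\Phi$ are causal contractions, and
\[
\Phi(I+2Y)\Phi^*+\Psi\Psi^*=I,\qquad\|\Psi\|_2^2\leq\int\tr Y .
\]
\end{lemma}

{\em Proof.} Write $Z=Z_Y$. Since $Z+Z^*\geq0$, the function $\Phi$ is analytic and contractive in the disc. Multiply $(I+Z)(I+Z)^*=I+2Y+ZZ^*$ by $\Phi$ on the left and by $\Phi^*$ on the right. As $\Phi Z=\Psi$, we obtain the identity. It implies $\Phi\Phi^*+\Psi\Psi^*\leq I$, that is, $2\Psi\Psi^*\leq\Psi+\Psi^*$. The mean value property now gives $\|\Psi\|_2^2\leq\tr Y_0(I+Y_0)^{-1}\leq\tr Y_0$. \qed

For $\lambda>0$, we call the pair $(\Phi,\Psi)$ obtained from $Y=\frac12(\lambda^{-2}FF^*-I)_+$ the {\em cut-off of $F$ at level $\lambda$}. These are the weights in (\ref{eq:blend}).

\begin{lemma}\label{lem:cut}
The cut-off of $F\in L^2$ at level $\lambda$ satisfies $\Phi\Phi^*+\Psi\Psi^*\leq I$. For every bounded $X$ of the same size as $F$,
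\begin{equation}\label{eq:cut1}
\|\Phi F+\Psi X\|_\infty^2\leq\lambda^2+\|X\|_\infty^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:cut2}
\|\Psi\|_2\leq\frac{\min\{\delta(F,\lambda),\,3d(F,\lambda)\}}{\sqrt2\,\lambda}.
\end{equation}
\end{lemma}

{\em Proof.} The first claim was shown above. Since $I+2Y\geq\lambda^{-2}FF^*$, Lemma \ref{lem:pr} shows that the block row $[\,\lambda^{-1}\Phi F\ \ \Psi\,]$ is a contraction. Applying it to the block column with entries $\lambda I$ and $X$ gives (\ref{eq:cut1}). The first bound in (\ref{eq:cut2}) follows from $\int\tr Y=\delta(F,\lambda)^2/(2\lambda^2)$.

For the second bound let $S=(\lambda^{-1}(FF^*)^{1/2}-I)_+$. Then $Y=S+S^2/2$ and $\|S\|_2=d(F,\lambda)/\lambda$. With $\Phi'=(I+Z_{S^2/2})^{-1}$ we have $\Psi=(I-\Phi')+\Phi Z_S\Phi'$. Hence $\|\Psi\|_2\leq\|S\|_2/\sqrt2+\sqrt2\|S\|_2$. \qed

The next lemma is the source of the constant $1/\pi$. It is essential that its right side involves the norm of $[A]_-$, rather than the norm of $A$ or the dimension.

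\begin{lemma}\label{lem:tail}
If $\|A\|_\infty\leq\lambda$ and $L\geq0$, then
\[
d\big([A]_-,(L+5)\lambda\big)\leq\frac{\sqrt2}{\pi}\,e^{-\pi L/2}\,\|[A]_-\|_2 .
\]
\end{lemma}

{\em Proof.} By scaling and taking adjoints, we may assume $\lambda=1$ and work with $a=\sum_{k\geq1}A_ke^{-jk\vartheta}$ instead of $[A]_-$. Let $s(b)=\int\#\{i:\sigma_i(a)>b\}$. We claim that
\begin{equation}\label{eq:tail}
s(b)\leq e^{-\pi(b-5)}\|a\|_2^2,\qquad b\geq5 .
\end{equation}
This proves the lemma, because $d(a,L+5)^2=\int_0^\infty2r\,s(L+5+r)\,dr$.

Fix $b\geq5$ with $s=s(b)>0$. By {\em Chebyshev}'s inequality, $\kappa=s/\|a\|_2^2<1$. Let $V$ be the partial isometry obtained from $a$ by replacing the singular values above $b$ by one and the others by zero. Set
\[
Y=\frac12\begin{bmatrix}VV^*&V\\V^*&V^*V\end{bmatrix},\qquad Z=Z_Y=Y+jH,\quad H=H^* .
\]
The values of $Y$ are orthogonal projections, and $\|Y\|_1=\|Y\|_2^2=s$. Thus $\|H\|_2^2\leq s$. Write $\langle F,F'\rangle=\int\tr FF'^*$, and let the subscript $12$ denote the upper right block. The functions $V$ and $Z_{12}$ have the same coefficients of positive index, so
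\[
bs\leq\langle a,V\rangle=\langle a,Z_{12}\rangle .
\]

{\bf Step 1: splitting $Z$.} Write $Z=Z'+\psi(Z)$, where
\[
Z'=\kappa\big(I-(I+Z/\kappa)^{-1}\big),\qquad\psi(w)=\frac{w^2}{\kappa+w}=w-\kappa+\frac{\kappa^2}{\kappa+w}.
\]
Lemma \ref{lem:pr}, applied to $Y/\kappa$, gives $\|Z'\|_2^2\leq\kappa s$. Hence $|\langle a,Z'_{12}\rangle|\leq s$. The function $\psi(Z)$ is causal and square integrable, with mean $\psi(Y_0)$. Therefore
\[
|\langle a,\psi(Z)_{12}\rangle|=|\langle A,\psi(Z)_{12}-\psi(Y_0)_{12}\rangle|\leq\|\psi(Z)_{12}\|_1+\|\psi(Y_0)_{12}\|_1 .
\]
For a normal matrix $M$, the trace norm of $M_{12}$ is at most half that of $M$. This follows from the spectral decomposition, since the two blocks $e',e''$ of a unit vector satisfy $\|e'\|\|e''\|\leq\frac12$. In particular $\|\psi(Y_0)_{12}\|_1\leq s/2$. Moreover,
\[
\psi(Z)-\psi(jH)=Y-\kappa^2(\kappa I+Z)^{-1}Y(\kappa I+jH)^{-1}
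\]
has $\|\cdot\|_1$ norm at most $2s$. Since $\psi(jH)$ is normal, we arrive at
\begin{equation}\label{eq:step1}
bs\leq\tfrac72s+\tfrac12\|\psi(jH)\|_1 .
\end{equation}

{\bf Step 2: a determinant bound.} For $r>0$ let
\[
h(r)=\frac12\int\log\det(I+H^2/r^2)=\int\log|\det(I+jH/r)| .
\]
The function $u\mapsto\log|\det(I+uY+jH/r)|$ is nondecreasing for $u\geq0$, since its derivative is ${\rm Re}\tr\big((I+uY+jH/r)^{-1}Y\big)\geq0$. The function $\log|\det(I+Z/r)|$ is harmonic and nonnegative in the disc. By {\em Fatou}'s lemma,
\[
h(r)\leq\int\log|\det(I+Z/r)|\leq\log\det(I+Y_0/r)\leq s/r .
\]
We also have $h(r)\leq\|H\|_2^2/(2r^2)\leq s/(2r^2)$. Using the first bound for $r\leq1$ and the second for $r>1$, we get
\begin{equation}\label{eq:step2}
\kappa h(\kappa)\leq s,\qquad\int_\kappa^\infty h(r)\,dr\leq s\Big(\log\frac1\kappa+\frac12\Big).
\end{equation}

{\bf Step 3: conclusion.} Let $v=\kappa\tan\beta$ with $0\leq\beta<\pi/2$. Since $\sin\beta\,(1-\cos\beta)\leq1-\cos\beta\leq2\beta/\pi$,
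\[
|\psi(\pm jv)|=v\sin\beta\leq\frac2\pi v\beta+\kappa\sin^2\beta\leq\frac2\pi v\beta+\kappa\log\Big(1+\frac{v^2}{\kappa^2}\Big).
\]
Integration by parts gives
\[
v\beta=\frac\kappa2\log\Big(1+\frac{v^2}{\kappa^2}\Big)+\frac12\int_\kappa^\infty\log\Big(1+\frac{v^2}{r^2}\Big)dr .
\]
Sum over the eigenvalues of $H$, integrate, and use (\ref{eq:step2}). The result is
\[
\|\psi(jH)\|_1\leq\frac{2s}\pi\Big(\log\frac1\kappa+\frac32\Big)+2s .
\]
By (\ref{eq:step1}), $b\leq\pi^{-1}\log(1/\kappa)+\frac92+\frac3{2\pi}$. Since $\frac92+\frac3{2\pi}<5$, this proves (\ref{eq:tail}). \qed

\section{Proof of Theorem \ref{th:univ} and of the Upper Bound in Theorem \ref{th:main}}

By spectral factorization in the {\em Wiener} algebra \cite{CG}, $\Sigma_y=\Delta\Delta^*$, where $\Delta$ and $\Delta^{-1}$ are real and causal with absolutely summable coefficients. Put
\[
T=\Sigma_{xy}\Delta^{-*},\quad U=[T]_-,\quad\Gamma=(\Sigma_x-TT^*)^{1/2},\quad\Gamma_z=\begin{bmatrix}T&\Gamma\\\Delta&0\end{bmatrix}.
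\]
Then $\Lambda_0=(T-U)\Delta^{-1}$. Every $\Lambda\in\Gc$ has the form $\Lambda_0+Q\Delta^{-1}$ with $Q$ causal, and $E_\Lambda=[\,U-Q\ \ \Gamma\,]$. A real causal polynomial $Q$ gives a filter in $\Gc$, which is rational if $\Sigma_z$ is. By Proposition \ref{prop:maj}, it is enough to prove the following statement.

\begin{proposition}\label{prop:core}
Let $E_0=[\,U\ \ \Gamma\,]\neq0$ be real and continuous, with $n$ rows and $U=[U]_-$. Define
\[
\Ec=\{[\,U-Q\ \ \Gamma\,]:Q\in L^2\mbox{ causal}\},\qquad J_0=\|E_0\|_2^2,\qquad\nu_s=\inf_{F\in\Ec}\|F\|_{(s)} .
\]
\begin{itemize}
\item[(a)] There is $F\in\Ec$ with $\|F\|_{(s)}\leq5\nu_s$ for all $s>0$.
\item[(b)] For $\eps\in(0,1]$ there is $E\in\Ec$ with $\|E\|_2^2\leq(1+\eps)J_0$ and $\|E\|_{(s)}\leq(\pi^{-1}\log(1/\eps)+13)\nu_s$ for all $s>0$.
\end{itemize}
In both cases $Q$ can be chosen to be a real polynomial.
\end{proposition}

{\em Proof.} By orthogonality, $\|F\|_2^2=J_0+\|F-E_0\|_2^2$ for $F\in\Ec$. Define
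\[
\delta_*(\lambda)=\min_{F\in\Ec}\delta(F,\lambda).
\]
The minimum exists because $\delta(F,\lambda)^2=\sup_{0\leq P\leq I}\int\tr P(FF^*-\lambda^2I)$ is convex, lower semicontinuous and coercive in $F\in L^2$. The function $\delta_*$ is nonincreasing. It is continuous, since $\delta_*^2$ is $n$-Lipschitz in $\lambda^2$. It equals $\sqrt{J_0}$ at zero and vanishes for $\lambda\geq\|E_0\|_\infty$. By (\ref{eq:kyfan}),
\begin{equation}\label{eq:nu}
\nu_s^2=\inf_{\lambda\geq0}\big(s\lambda^2+\delta_*(\lambda)^2\big).
\end{equation}

{\bf Step 1: the cascade.} Set $\lambda_0=0$ and write $\delta_i=\delta_*(\lambda_i)$. As long as $\delta_i>0$, let $\lambda_{i+1}$ be the least $\lambda\geq2\lambda_i$ with $\delta_*(\lambda)\leq\delta_i/2$. We have $\lambda_1>0$, so the process stops at an index $m$ with $\delta_m=0$. Choose $F_i\in\Ec$ with $\delta(F_i,\lambda_i)=\delta_i$, and write
\[
F_i=A_i+B_i,\qquad\|A_i\|_\infty\leq\lambda_i,\qquad\|B_i\|_2\leq\delta_i .
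\]
For $i<m$ let $(\Phi_i,\Psi_i)$ be the cut-off of $F_i$ at level $\sqrt2\lambda_{i+1}$. Then (\ref{eq:cut2}) gives
\begin{equation}\label{eq:psii}
\|\Psi_i\|_2\leq\delta_i/(2\lambda_{i+1}).
\end{equation}
Let $\Phi_m=I$ and define
\[
\Theta_i=\Psi_0\cdots\Psi_{i-1}\Phi_i,\qquad F=\sum_{i=0}^m\Theta_iF_i .
\]
The $\Theta_i$ are bounded and causal. Telescoping the relations $\Phi_i+\Psi_i=I$ and $\Phi_i\Phi_i^*+\Psi_i\Psi_i^*\leq I$ gives
\begin{equation}\label{eq:unity}
\sum_i\Theta_i=I,\qquad\sum_i\Theta_i\Theta_i^*\leq I .
\end{equation}
In particular $F\in\Ec$. For $0\leq k\leq m$, decompose
\[
F=\Big(\sum_{i<k}\Theta_iF_i+\Theta_kA_k\Big)+\sum_{i\geq k}\Theta_iB_i+\sum_{i>k}\Theta_iA_i .
\]
Start from $X=\Phi_kA_k$ and apply (\ref{eq:cut1}) for $i=k-1,\dots,0$. This bounds the squared $L^\infty$ norm of the bracket by
\[
\lambda_k^2+2\sum_{i=1}^k\lambda_i^2\leq\tfrac{11}{3}\lambda_k^2 .
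\]
By (\ref{eq:unity}), the second term has $L^2$ norm at most $(\sum_{i\geq k}\delta_i^2)^{1/2}\leq2\delta_k/\sqrt3$. By (\ref{eq:psii}), the third has $L^2$ norm at most $\sum_{i>k}\|\Psi_{i-1}\|_2\lambda_i\leq\delta_k$. Consequently
\begin{equation}\label{eq:levels}
d(F,2\lambda_k)\leq\tfrac94\delta_k,\qquad0\leq k\leq m .
\end{equation}

{\bf Step 2: all levels.} Given $\lambda\geq0$, let $k$ be the largest index with $\lambda_k\leq\lambda$. If $\delta_*(\lambda)\geq\delta_k/2$, which includes the case $k=m$, then (\ref{eq:levels}) gives $d(F,2\lambda)\leq\frac92\delta_*(\lambda)$.

Otherwise $k<m$. Since $\lambda<\lambda_{k+1}$, the definition of $\lambda_{k+1}$ forces $\lambda<2\lambda_k$, and then $\lambda_{k+1}=2\lambda_k\leq2\lambda$. Also $\delta_{k+1}\leq\delta_*(\lambda)$. So (\ref{eq:levels}) at the index $k+1$ gives $d(F,4\lambda)\leq\frac94\delta_*(\lambda)$.

In both cases
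\begin{equation}\label{eq:dF}
d(F,4\lambda)\leq\tfrac92\delta_*(\lambda).
\end{equation}
Apply (\ref{eq:split}) and the {\em Cauchy-Schwarz} inequality in each of the two cases. With (\ref{eq:nu}) we obtain
\begin{equation}\label{eq:F}
\|F\|_{(s)}^2\leq\max\{4+\tfrac{81}4,\ 16+\tfrac{81}{16}\}\,\nu_s^2=\tfrac{97}4\nu_s^2 .
\end{equation}
This proves (a) with a constant smaller than $5$.

{\bf Step 3: the error of the nominal filter.} Set
\[
L=\frac1\pi\log\frac{196}{\eps},\qquad\eta=e^{-\pi L/2}\sqrt{J_0}=\frac{\sqrt{\eps J_0}}{14}.
\]
Given $\lambda\geq0$, write a minimizer for $\delta_*(\lambda)$ as $[\,A'\ A''\,]+[\,B'\ B''\,]$. Here the first term has $L^\infty$ norm at most $\lambda$, and the second has $L^2$ norm at most $\delta_*(\lambda)$. Then $U=[A']_-+[B']_-$, so that $\|[A']_-\|_2\leq2\sqrt{J_0}$ and
\[
E_0=\big[\,[A']_-\ \ 0\,\big]+\big[\,0\ \ A''\,\big]+\big[\,[B']_-\ \ B''\,\big].
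\]
Apply Lemma \ref{lem:tail} to $A'$. Since $2\sqrt2<\pi$, it follows that
\begin{equation}\label{eq:dE0}
d\big(E_0,(L+6)\lambda\big)\leq\eta+\delta_*(\lambda),\qquad\lambda\geq0 .
\end{equation}

{\bf Step 4: the last cut-off.} Choose $\lambda^\circ>0$ with $\delta_*(\lambda^\circ)=\eta$, and put $\ell=(L+6)\lambda^\circ$. Let $(\Phi,\Psi)$ be the cut-off of $E_0$ at level $\ell$, and define
\[
E=\Phi E_0+\Psi F\in\Ec .
\]
By (\ref{eq:dE0}), $d(E_0,\ell)\leq2\eta$. Hence $\|\Psi\|_2\leq3\sqrt2\,\eta/\ell$ by (\ref{eq:cut2}). As $\Psi$ is a contraction, $\|\Psi X\|_2\leq\lambda\|\Psi\|_2+d(X,\lambda)$ for all $X$ and $\lambda$. Use this for $E_0$ at level $\ell$, and for $F$ at level $4\lambda^\circ\leq2\ell/3$. With (\ref{eq:dF}) we find
\[
\|E-E_0\|_2\leq\|\Psi E_0\|_2+\|\Psi F\|_2\leq\big(3\sqrt2+2+2\sqrt2+\tfrac92\big)\eta<14\eta .
\]
Thus $\|E\|_2^2<(1+\eps)J_0$.

Next, for every $\lambda\geq0$,
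\[
\|\Phi E_0\|_{(s)}\leq(L+6)\sqrt s\,\lambda+2\delta_*(\lambda).
\]
For $\lambda\geq\lambda^\circ$ this holds because $\|\Phi E_0\|_\infty\leq\ell$. For $\lambda<\lambda^\circ$ it follows from (\ref{eq:split}) and (\ref{eq:dE0}), because then $\eta\leq\delta_*(\lambda)$. The {\em Cauchy-Schwarz} inequality, (\ref{eq:nu}) and (\ref{eq:F}) now give
\[
\|E\|_{(s)}\leq\Big(\sqrt{(L+6)^2+4}+5\Big)\nu_s\leq\Big(L+11+\frac2{L+6}\Big)\nu_s .
\]
Since $1.68<\pi^{-1}\log196<1.69$, the last factor is at most $\pi^{-1}\log(1/\eps)+12.96$.

{\bf Step 5: real polynomials.} Let $X=E_0-[\,Q\ 0\,]$ be either $F$ or $E$. Replacing $X(\vartheta)$ by $\frac12(X(\vartheta)+\overline{X(-\vartheta)})$ makes $Q$ real and increases none of the norms. Denote {\em Fej\'er} means by a superscript $(k)$. Then
\[
E_0-[\,Q^{(k)}\ 0\,]=X^{(k)}+(E_0-E_0^{(k)}).
\]
The function $X^{(k)}$ is an average of translates of $X$, so its norms do not exceed those of $X$. Also $\|E_0-E_0^{(k)}\|_\infty\to0$. It suffices to consider $s\leq n$, and there $\nu_s^2\geq sJ_0/n$. Hence $\|E_0-E_0^{(k)}\|_{(s)}/\nu_s\to0$ uniformly in $s$. The strict margins in Steps 2 and 4 absorb this error for large $k$. \qed

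\section{Proof of Proposition \ref{prop:fail} and of the Lower Bound in Theorem \ref{th:main}}\label{app:lower}

Let $\phi_\tau^{-1}$ denote the inverse of $\phi_\tau$ on $[1,\infty)$. As $c\to\infty$,
\begin{equation}\label{eq:inv}
\phi_\tau^{-1}(c)\sim(1-\tau)c\quad(\tau<1),\qquad\phi_1^{-1}(c)\sim c/\log c .
\end{equation}
By {\em Jensen}'s inequality, every model in $\Bc_{\tau,c}$ satisfies
\begin{equation}\label{eq:jensen}
\int\tr W\leq q\,\phi_\tau^{-1}(c/q).
\end{equation}
For the model of Section \ref{sec:ex1}, (\ref{eq:flat}) therefore gives
\begin{equation}\label{eq:bench}
R^\circ_{\tau,c}\leq2(1+\sigma^2)\,\phi_\tau^{-1}(c/2).
\end{equation}

{\bf Proposition \ref{prop:fail}(i).} Take $\sigma=1$ and $W=\diag(w,1)$. Let $w=\phi_1^{-1}(\pi Nc)$ on the band $|\vartheta|\leq1/N$, which has measure $1/(\pi N)$, and let $w=1$ elsewhere. Since $\phi_\tau\leq\phi_1$ on $[1,\infty)$, this model belongs to $\Bc_{\tau,c}$. On the band ${\rm Re}\,U\geq U(0)/2$. By (\ref{eq:peak}) and (\ref{eq:inv}), as $N\to\infty$,
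\[
R_{\tau,c}(\Lambda_0)\geq\int w|U|^2\geq\frac{\phi_1^{-1}(\pi Nc)}{\pi N}\cdot\frac{(\log N-1)^2}{4\pi^2}\longrightarrow\infty .
\]
The bound (\ref{eq:bench}) does not depend on $N$, so (i) follows.

{\bf Proposition \ref{prop:fail}(ii).} Add a second signal component, independent of $y$ and $v$, with spectral density $\Sigma_2=1+M\cos^{2l}(\vartheta/2)$. For $\Lambda=[\Lambda_1\ \Lambda_2]^T$,
\[
E_\Lambda=\begin{bmatrix}U-\Lambda_1&1&0\\-\Lambda_2&0&\Sigma_2^{1/2}\end{bmatrix}.
\]
Take $M\geq2(1+\|U\|_\infty^2)$. Finite entropy requires $\lambda\geq M$. The function $h(r)=-\lambda\log(1-r/\lambda)$ is convex and increasing. It satisfies $h(r)\geq r$, and $h(r)\leq r+r^2/\lambda$ for $r\leq\lambda/2$. By convexity, $\tr h(X)\geq\sum_ih(X_{ii})$. Hence a minimizer $\Lambda$ satisfies
\[
\|U\|_2^2+\|\Lambda_1\|_2^2+1+\int h(\Sigma_2)\leq\Hc(\Lambda,\lambda)\leq\Hc(0,\lambda)=\int h(|U|^2+1)+\int h(\Sigma_2).
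\]
It follows that $\|\Lambda_1\|_2^2\leq(1+\|U\|_\infty^2)^2/M$, uniformly in $\lambda$ and $l$.

Let $w$ be as in (i) and put $C=6\phi_1^{-1}(c/3)+1$. First choose $N$ so that $\int w|U|^2>2\rho C$. Since $w$ is bounded, we can then choose $M$ so that every risk-sensitive filter has
\[
R_{1,c}(\Lambda)\geq\int w|U-\Lambda_1|^2>\rho C .
\]
The filter $[U^*\ 0]^T$ has error at most $\int(2+M\cos^{2l}(\vartheta/2))\tr W$. The functions $\tr W$ are uniformly integrable over $\Bc_{1,c}$, because $\phi_1$ is superlinear. Together with (\ref{eq:jensen}), this gives $R^\circ_{1,c}\leq C$ for large $l$.

{\bf The bound (\ref{eq:lower}).} Use the model of Section \ref{sec:ex1} with $N=\lceil1/\eps\rceil\leq2/\eps$. If $J(f,\Lambda)\leq(1+\eps)J_0$, then $\|\Lambda\|_2^2\leq\eps J_0$. Since $\Lambda$ is causal,
\[
\Big|\int\Lambda\mathcal F_N\Big|\leq\sqrt N\|\Lambda\|_2\leq\sqrt{\tfrac13+2\sigma^2}.
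\]
The kernel $\mathcal F_N$ is a probability density, so (\ref{eq:peak}) yields
\begin{equation}\label{eq:sup}
\|E_\Lambda\|_\infty\geq\frac1\pi\log\frac1\eps-\frac1\pi-\sqrt{\tfrac13+2\sigma^2}.
\end{equation}
We have $1/\pi+1/\sqrt3<1$. Fix $\sigma$ so small that the right side exceeds $\sqrt{1+\sigma^2}\,(\pi^{-1}\log(1/\eps)-1)$.

Let $0<b<\|E_\Lambda\|_\infty$. The set where $\|E_\Lambda(\vartheta)\|>b$ is symmetric and has measure $\alpha>0$. On this set, let $W$ have the eigenvalue $\phi_\tau^{-1}(c/\alpha)$ in the direction $E_\Lambda^*$. Let all its other eigenvalues be one. This model lies in $\Bc_{\tau,c}$, so $R_{\tau,c}(\Lambda)\geq b^2\alpha\,\phi_\tau^{-1}(c/\alpha)$. Use (\ref{eq:inv}) and (\ref{eq:bench}), and then let $b$ increase to $\|E_\Lambda\|_\infty$. We obtain
\[
\liminf_{c\to\infty}\frac{R_{\tau,c}(\Lambda)}{R^\circ_{\tau,c}}\geq\frac{\|E_\Lambda\|_\infty^2}{1+\sigma^2}>\Big(\frac1\pi\log\frac1\eps-1\Big)^2 .
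\]
\qed

\section{Proof of Theorem \ref{th:fin}}

{\bf Upper bounds.} Let $K_y=\Delta\Delta^T$ be the {\em Cholesky} factorization. Put $T=K_{xy}\Delta^{-T}$ and $\Gamma=(K_x-TT^T)^{1/2}$, and let $U$ be the strictly block upper triangular part of $T$. Choose $L_z$ of the same form as $\Gamma_z$ above. The errors of the causal linear estimators are then the vectors $E\xi$, where $E=[\,U-Q\ \ \Gamma\,]$ and $Q$ is block lower triangular. Write $E_0=[\,U\ \ \Gamma\,]$.

Let $D_x(\vartheta)$ and $D_y(\vartheta)$ multiply the $t$-th block of $x$ and of $y$ by $e^{-jt\vartheta}$. Let $D=\diag(D_y,D_x)$ and $\hat E=D_xED^*$. At every frequency $\hat E$ has the singular values of $E$. Moreover, $D_xQD_y^*$ is causal and $D_xUD_y^*$ has only coefficients of negative index. So Proposition \ref{prop:core} applies to $\hat E_0$, and each $\hat E$ belongs to the corresponding set $\Ec$.

Let $X=\hat E_0-[\,Q(\vartheta)\ 0\,]$ be the real function given by part (a) or (b), and put $E'=\int D_x^*XD$. The $(k,l)$ block of $\int D_x^*Q(\vartheta)D_y$ is a coefficient of index $k-l$ of a real causal function. It is therefore real, and it vanishes for $k<l$. Hence $E'$ is the error matrix of a causal linear estimator. Furthermore,
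\[
\hat E'(\vartheta)=\frac1{2\pi}\int_0^{2\pi}D_x(\omega)^*X(\vartheta+\omega)D(\omega)\,d\omega .
\]
By convexity, $\|\hat E'\|_2\leq\|X\|_2$ and $\|\hat E'\|_{(s)}\leq\|X\|_{(s)}$. The first inequality gives the nominal bound. If $\rho$ denotes the claimed factor, the second gives
\[
\sum_{i\leq k}\sigma_i(E')^2\leq\rho\sum_{i\leq k}\sigma_i(E)^2
\]
for all $k$ and all competitors $E$. Finally, invariance and {\em von Neumann}'s trace inequality show that the worst-case error of $E$ is
\[
\sup_{\tilde f\in\Bc}\ \sum_i\sigma_i\big(\Es_{\tilde f}[\xi\xi^T]\big)\,\sigma_i(E)^2 .
\]
Summation by parts proves the upper bounds.

{\bf The minimax value.} As in Remark \ref{rem:mean}, if $\mathcal N(m,W)$ lies in $\Bc_{\tau,c}$, then so does $\mathcal N(0,W+mm^T)$. The two laws give the same error for every linear estimator. The set of admissible covariances with $m=0$ is convex and compact. By the minimax theorem \cite{Sion},
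\[
R^\circ_{\tau,c}=\max_W\,\inf_E\,\tr EWE^T .
\]
For a zero mean Gaussian law the best causal estimator is linear. Hence the right side is a lower bound for $R_{\tau,c}(g)$ for every causal $g$.

{\bf Lower bound.} Use the model of Section \ref{sec:ex2} with $N=\lceil1/\eps\rceil$. A causal linear estimator $Qy$ with nominal loss at most $\eps$ has $\|Q\|^2\leq\tr QQ^T\leq\eps J_0\leq\frac13+2\sigma^2$. By (\ref{eq:hilbert}), the norm of its error matrix $E$ satisfies the bound (\ref{eq:sup}). Inflating the variance in the top singular direction gives $R_{\tau,c}(Qy)\geq\|E\|^2\phi_\tau^{-1}(c)$. The estimator $G^Ty$ and {\em Jensen}'s inequality give
\begin{equation}\label{eq:bench2}
R^\circ_{\tau,c}\leq2N(1+\sigma^2)\,\phi_\tau^{-1}\big(c/(2N)\big).
\end{equation}
Choose $\sigma$ as in Appendix \ref{app:lower}, let $c\to\infty$, and use (\ref{eq:inv}). \qed

\section{Proof of Theorem \ref{th:nl}}

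{\bf Upper bound.} Put $\eps_1=1/(4\log(3/\eps))<1/4$. Let $g^0$ be the nominal causal conditional mean, and let $g^1$ be the linear estimator of Theorem \ref{th:fin} with nominal loss $\eps_1$. Define
\[
S_t=\sum_{k\leq t}\|g^0_k-g^1_k\|^2,\qquad(g_\eps)_t=\begin{cases}g^0_t,&S_t\leq J_0,\\g^1_t,&S_t>J_0.\end{cases}
\]
This estimator is causal, and $\|g_\eps-g^1\|^2\leq J_0$ for every $y$. Since $f\in\Bc$, we have $J_0\leq R^\circ_\Bc$. Therefore
\[
\sqrt{R_\Bc(g_\eps)}\leq\Big(\frac1\pi\log\frac1{\eps_1}+14\Big)\sqrt{R^\circ_\Bc}\leq\Big(\frac1\pi\log\log\frac3\eps+15\Big)\sqrt{R^\circ_\Bc}.
\]

By orthogonality, $J(f,g)=J_0+\Es_f\|g-g^0\|^2$ for every causal $g$. In particular $\Es_fS_N\leq a$, where $a=\eps_1J_0$. Under $f$, the variable $S_N$ is a sum of independent $\chi^2_1$ variables with weights $a_i\geq0$ and $\sum_ia_i\leq a$. Hence
\[
\Es_f\,e^{S_N/(4a)}=\prod_i\Big(1-\frac{a_i}{2a}\Big)^{-1/2}\leq\sqrt2 .
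\]
The function $re^{-r/(4a)}$ decreases for $r\geq4a$, and $J_0\geq4a$. It follows that
\[
J(f,g_\eps)-J_0\leq\Es_f\big[S_N{\bf 1}_{\{S_N>J_0\}}\big]\leq\sqrt2\,e^{-1/(4\eps_1)}J_0\leq\eps J_0 .
\]

{\bf Lower bound.} Use the model of Section \ref{sec:ex2} with
\[
b=\log\log\frac1\eps,\qquad N=\Big\lfloor\frac{\log(1/\eps)}{b}\Big\rfloor,\qquad\sigma=\frac1b,\qquad c=\frac{Nb}{1-\tau}.
\]
For small $\eps$ we have $J_0\leq N$. Since $g^0=0$, the nominal constraint implies $\Es_f\|g\|^2\leq\eps N$.

Let $\tilde f$ be obtained by giving $y$ the mean $m=\sqrt b\,{\bf 1}$ and keeping the relation $x=Gy+\sigma v$. Then $\tilde f\in\Bc_{\tau,c}$. The likelihood ratio has nominal second moment $e^{\|m\|^2}=e^{Nb}\leq1/\eps$. By the {\em Cauchy-Schwarz} inequality, $\Es_{\tilde f}\|g\|\leq\sqrt N$. Using (\ref{eq:hilbert}), we get
\[
\sqrt{J(\tilde f,g)}\geq\|Gm\|-\Es_{\tilde f}\|g\|\geq\sqrt{Nb}\,\Big(\frac{\log N-1}\pi-\frac1{\sqrt b}\Big).
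\]
On the other hand, (\ref{eq:inv}) and (\ref{eq:bench2}) give $R^\circ_{\tau,c}\leq(1+o(1))Nb$. Since $\log N\sim\log\log(1/\eps)$, the proof is complete. \qed

\end{document}
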